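# The Exact Rate of Convergence of Margin-Regularized Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-regularized nearest neighbors deletes as few training points as possible so that opposite labels are at least $t$ apart, and then predicts with the nearest remaining point. The rule is known to be Bayes consistent, but it has not been known whether it converges at the minimax rate. We determine its worst-case rate, up to constant factors, for densities bounded above and below on $[0,1]^d$, $\beta$-Hölder regression functions and noise exponents $\alpha<1/\beta$. The rule is minimax optimal for $d=1$ and loses a power of $\log n$ for $d=2$. For $d\ge3$ its rate is $(\log n/n)^{\beta(1+\alpha)/(d\beta+d)}$, which is polynomially slower than minimax, even if an oracle chooses $t$. We also show that its variance is far smaller than existing margin bounds indicate. With $m=nt^d$, these bounds give $m^{-1/2}$. The true order is $e^{-\Theta(m^{2/3})}$ in the plane and $e^{-\Theta(m)}$ in higher dimensions.

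## 1 Introduction

The 1-nearest neighbor classifier fits every noisy label, and so it does not converge to the Bayes risk. The classical remedy is to vote among $k$ neighbors. A second remedy is to impose a margin: discard the smallest possible set of examples so that the remaining classes are at distance at least $t$, and run 1-nearest neighbor on the rest. With two labels, the discarded set is a minimum vertex cover of a bipartite graph, and can be computed efficiently.

This rule has been proposed as a large margin classifier for metric spaces [10, 14] and as a defense against adversarial examples [21]. It also solves adversarial training exactly when the loss is 0–1 and all classifiers are allowed. Kontorovich and Weiss [14] proved that it is Bayes consistent, and argued that it has statistical advantages over $k$-nearest neighbors. Voting is known to attain minimax rates. To our knowledge, the corresponding question for the margin has remained open.

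This work answers the question. Under standard smoothness and noise conditions, the minimax excess risk is $n^{-\beta(1+\alpha)/(2\beta+d)}$. We show that the worst-case excess risk of margin-regularized nearest neighbors, with the best possible choice of margin, is of order

$$
r_n=\begin{cases}
n^{-\beta(1+\alpha)/(2\beta+1)}, & d=1,\\[2pt]
\big((\log n)^{3/2}/n\big)^{\beta(1+\alpha)/(2\beta+2)}, & d=2,\\[2pt]
(\log n/n)^{\beta(1+\alpha)/(d\beta+d)}, & d\ge 3.
\end{cases}\tag{1}
$$

Two effects produce these rates. The first favors the margin. A vertex cover is a global object, and it pools labels over distances much larger than $t$. In dimension three or more, logarithmically many points per ball of radius $t$ already make the variance polynomially small.

The second effect works against it. Every piece of decision boundary costs a layer of deleted points, so small regions with a weak signal are erased. Preserving them requires a small margin. For $d\ge3$, the margin needed for the minimax rate is below the spacing between sample points, where the rule overfits. We construct distributions on which every margin suffers from one of these two failures, so no method of model selection can help.

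### 1.1 Related Work

#### 1.1.1 Related Work on Nearest Neighbors

Gottlieb, Kontorovich and Krauthgamer [10] introduced the vertex cover rule. Their generalization bound has a variance term of order $(nt^d)^{-1/2}$, up to logarithms. Consistency with a data-dependent margin was proved in [14]. Later work replaced the vertex cover by majority votes in the cells of a net. That rule is universally consistent in separable metric spaces [11] and nearly minimax in $\mathbb R^d$ [13]. Minimax rates are also known for $k$-nearest neighbors [4, 7] and for 1-nearest neighbor on labels denoised by voting [20]. These analyses rest on local averages of labels, which the vertex cover rule never forms.

#### 1.1.2 Related Work on Adversarial Training

Yang et al. [21] call the same preprocessing adversarial pruning, and Bhattacharjee and Chaudhuri [2] study its limiting robust accuracy at a fixed radius. Zhang, Peng and Yang [22] give minimax rates for adversarial excess risk. We instead study the ordinary risk and let the radius shrink. Xu and Mannor [19] derive generalization from robustness, again with a term of order $(nt^d)^{-1/2}$. The view of adversarial training as a perimeter penalty is due to Bungert, García Trillos and Murray [3].

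#### 1.1.3 Other Related Work

Our proofs use the matching theorems of Leighton and Shor [15], Shor [16], and Shor and Yukich [17]. García Trillos and Murray [8] used such theorems to prove consistency of classifiers regularized by graph total variation. The exponent $\beta/(d\beta+d)$ has a counterpart in the upper bounds of Hütter and Rigollet [12] for total variation denoising on grids. The exponent $2/3$ parallels the correlation length of the planar random field Ising model, found by Ding and Wirth [6].

## 2 The Setting and Definitions

### 2.1 The Basic Setup

We observe $n$ independent examples from a distribution $P$ on $[0,1]^d\times\{-1,1\}$. Distances are Euclidean. The marginal $\mu$ has density $p$, and $\psi(x)=\mathbb E[Y\mid X=x]$. We write $R^*=\frac12\int(1-|\psi|)\,d\mu$ for the Bayes risk. The excess risk of a classifier $f$ is
$$\mathcal E(f)=P(f(X)\ne Y)-R^*=\tfrac12\int(|\psi|-\psi f)\,d\mu .$$

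Fix $\Lambda\ge2$. We call $P$ *regular* if $1/\Lambda\le p\le\Lambda$. For $d\ge 2$ we set
$$\gamma=2/3\ \text{ if } d=2,\qquad \gamma=1\ \text{ if } d\ge3 .$$

### 2.2 Margin-Regularized Nearest Neighbors

**Definition 2.1 (Separated subsets).** A subset $T$ of the sample is *$t$-separated* if its oppositely labeled points are at distance at least $t$. The fraction of points deleted is $\delta(T)=1-|T|/n$. The collection of $t$-separated subsets of maximum size is $\mathcal T_t$.

Let $f_T$ be the 1-nearest neighbor classifier on $T$. The rule with margin $t$ returns $f_T$ for some $T\in\mathcal T_t$. Our bounds hold however this $T$ is chosen.

### 2.3 Smoothness and Noise

**Definition 2.2.** Let $\beta>0$, $\alpha\ge0$ and $\ell=\lceil\beta\rceil-1$. The class $\mathcal P_{\beta,\alpha}$ consists of the regular distributions such that:

- $\psi$ is $\ell$ times continuously differentiable, and its partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $\Lambda$;
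- $\mu(|\psi|\le u)\le\Lambda u^\alpha$ for all $u>0$.

We assume throughout that either $\alpha\beta<1$, or $\alpha\beta=1$ and $\beta\le1$. For $\beta\le1$, this is the entire range in which $\psi$ can change sign. We write
$$\kappa=\frac{\beta(1+\alpha)}{1+\beta}\le1 .$$

Audibert and Tsybakov [1] show that a local polynomial classifier has expected excess risk $O(n^{-\beta(1+\alpha)/(2\beta+d)})$ under these conditions. Lemma B.2 records the standard matching lower bound.

Positive constants $c,C$ may change from line to line. They depend only on $d$ and $\Lambda$, and on $\beta,\alpha$ where these appear.

## 3 Accuracy at a Given Margin

How much does the rule overfit, and how much does it oversmooth? We take these questions in turn. Proofs are in Appendix A, except for the lower bound in Theorem 3.2, which is in Appendix B.

### 3.1 The Variance

Our first result is a margin bound that makes no assumption on $\psi$.

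**Theorem 3.1.** *Let $d\ge2$, let $P$ be regular and let $0<t\le1$. Then*
$$\mathbb E\max_T\Big[\mathcal E(f_T)-2\big(\delta(T)-R^*\big)\Big]\le C\Big(n^{-1/2}+e^{-c(nt^d)^\gamma}\Big),$$
*where the maximum is over all nonempty $t$-separated subsets of the sample.*

The exponent $\gamma$ is sharp. To see this, we hold the number of points per ball fixed as $n$ grows.

**Theorem 3.2.** *Let $d\ge2$, let $m$ be sufficiently large and put $t_n=(m/n)^{1/d}$. Every regular $P$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\max_{T\in\mathcal T_{t_n}}\mathcal E(f_T)\le e^{-cm^\gamma}.$$
*Conversely, there is a $P$ with uniform marginal and constant $\psi$ for which*
$$\liminf_{n\to\infty}\ \mathbb E\min_{T\in\mathcal T_{t_n}}\mathcal E(f_T)\ge e^{-Cm^\gamma}.$$

**Remarks.** For $m$-nearest neighbors, the worst-case limiting excess risk is of order $m^{-1/2}$ [5]. Thus a vertex cover suppresses noise far better than a vote over neighborhoods of the same size.

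Some assumption on $\mu$ is needed for this gain. If $\mu$ consists of about $t^{-d}$ atoms spaced $t$ apart, the rule is just a majority vote at each atom.

### 3.2 The Bias–Variance Tradeoff

We next add the price of the margin.

**Theorem 3.3.** *For every $P\in\mathcal P_{\beta,\alpha}$ and $0<t\le1$,*
$$\mathbb E\max_{T\in\mathcal T_t}\mathcal E(f_T)\le Ct^{\kappa}+C\begin{cases}(nt)^{-(1+\alpha)},& d=1,\\ e^{-c(nt^d)^\gamma},& d\ge2,\end{cases}$$
*where $c$ depends only on $d$ and $\Lambda$.*

**Remarks.** For $d=1$, the choice $t=n^{-(1+\beta)/(1+2\beta)}$ gives the rate $r_n$ in (1). For $d\ge2$, so does
$$t=\big(K(\log n)^{1/\gamma}/n\big)^{1/d}$$
with a large enough $K=K(d,\Lambda)$. This margin does not depend on $\beta$ or $\alpha$. In the plane, one margin is therefore within a logarithmic factor of minimax at every order of smoothness.

The upper bounds use only one property of $f_T$: it predicts the label of each point of $T$ on the open ball of radius $t/2$ around that point. They therefore hold for every classifier that minimizes, among all classifiers, the empirical adversarial error for these balls.

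## 4 Accuracy at the Best Margin

In practice $t$ is chosen from the data. The next result, proved in Appendix B, applies to all margins simultaneously.

**Theorem 4.1.** *Let $d\ge2$ and let $\Lambda$ exceed a constant $\Lambda_0(d,\beta,\alpha)$. For every large $n$ there is a $P\in\mathcal P_{\beta,\alpha}$ such that, with probability $1-o(1)$,*
$$\mathcal E(f_T)\ge c\,r_n\qquad\text{for all } t>0\text{ and all }T\in\mathcal T_t .$$

Combining Theorems 3.3 and 4.1, and using Lemma B.2 for $d=1$, gives our main result.

**Corollary 4.2.** *For every $d\ge1$, $\Lambda\ge\Lambda_0$ and all large $n$,*
$$c\,r_n\le\inf_{\hat T}\ \sup_{P\in\mathcal P_{\beta,\alpha}}\mathbb E\,\mathcal E(f_{\hat T})\le C\,r_n ,$$
*where the infimum is over all procedures that use the sample to choose a margin $\hat t$ and a set $\hat T\in\mathcal T_{\hat t}$. In particular, margin-regularized nearest neighbors can attain the minimax rate if and only if $d=1$.*

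**Remarks.** Take $\beta=\alpha=1$ and $d\ge3$, and ignore logarithms. Balancing our bias bound against the earlier variance term $(nt^d)^{-1/2}$ would give $n^{-1/(d+2)}$. The true rate is $n^{-1/d}$, while the minimax rate is $n^{-2/(d+2)}$. In high dimensions, the rule needs nearly the square of the optimal sample size.

The density in Theorem 4.1 takes two values, whose ratio is bounded independently of $n$. This makes the range of margins that overfit meet the range of margins that oversmooth.

## 5 Conclusion

We have determined the rate of convergence of margin-regularized nearest neighbors. The margin controls noise very efficiently, but beyond two dimensions its bias makes it polynomially worse than the best classifier.

Some cases are not covered. One is the range $\beta>1$, $1/\beta\le\alpha\le1$. Another is Theorem 4.1 for an exactly uniform marginal, where our two arguments leave a constant-factor window of margins untreated. It would also be interesting to know whether margins that vary with location can improve the rate.

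## A Proofs from Section 3

### A.1 Reduction to a Grid

We write $P_n$ for the empirical distribution, and $Pf$, $P_nf$ for integrals. For $s=2^{-j}$, the *$s$-grid* partitions the cube into cells of side $s$. Two cells are adjacent if they share a face. For a union of cells $A$, let $|\partial A|$ count the adjacent pairs with exactly one cell in $A$. For a classifier $g$ that is constant on cells, put $|\partial g|=|\partial\{g=1\}|$.

Let $T$ be $t$-separated, and suppose $2\sqrt d\,s<t$. Points in equal or adjacent cells are less than $t$ apart. So we may define $z$ on each cell as the common label of the points of $T$ in that cell, or $0$ if there are none. Let $Z=\{z=0\}$.

Adjacent cells never have opposite signs, so *every jump of $z$ occurs on a face of a cell of $Z$*. There are at most $2d\operatorname{vol}(Z)/s^d$ such faces. Cells have diameter less than $t/2$, so $f_T=z$ outside $Z$. Every example $(x,y)\in T$ has $yz(x)=1$. It follows that
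$$\mathcal E(f_T)\le\int(|\psi|-\psi z)\,d\mu,\qquad 1-2\delta(T)\le P_n(yz-\mathbf 1_Z).\tag{2}$$

For a classifier $g$, let $B_t(g)$ be the set of $x$ at distance less than $t$ from some $x'$ with $g(x')\neq g(x)$. The examples outside $B_t(g)$ that $g$ classifies correctly are $t$-separated. Hence
$$\delta(T)\le P_n(g(x)\ne y)+P_n(B_t(g))\qquad\text{for all }T\in\mathcal T_t.\tag{3}$$

Whenever a margin $t\le1$ is given in this appendix, $s$ is the largest power of two with $2\sqrt d\,s<t$. Thus $s\asymp t$.

### A.2 Proofs for the Variance

We use the following theorem of [15, 17], in the form given in [9, Theorem 1.1].

**Theorem A.1.** *Let $d\ge2$. With probability at least $1-C/N$, the empirical measure of $N\ge 2$ independent uniform points in $[0,1]^d$ can be coupled with the uniform measure so that no mass moves farther than $C((\log N)^{1/\gamma}/N)^{1/d}$.*

Define
$$D(A)=|(P_n-P)(y\mathbf 1_A)|+|(P_n-P)(\mathbf 1_A)|,\qquad \Gamma(s,\theta)=\max_A\big[D(A)-\theta s^d|\partial A|\big],$$
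where $A$ ranges over unions of cells of the $s$-grid. Taking $A=\emptyset$ shows that $\Gamma\ge0$.

**Lemma A.2.** *Let $d\ge2$, $p\le\Lambda$ and $\theta>0$. Then $\mathbb E\,\Gamma(s,\theta)\le C(n^{-1/2}+e^{-c(ns^d)^\gamma})$, with constants depending only on $d,\Lambda,\theta$.*

*Proof.* Put $\nu=\Lambda ns^d/2$ and $\tau=\theta ns^d/2$. Since $\Gamma\le3$, we may assume that $\nu$ exceeds any given constant. For a vector $v$ indexed by cells, let
$$\Phi(v)=\max_A\Big[\Big|\sum_{Q\subset A}v_Q\Big|-\tau|\partial A|\Big].$$
This function is convex, even and nonnegative. Treating the two terms of $D$ separately and symmetrizing gives $n\,\mathbb E\Gamma\le2a_n$, where
$$a_k=\mathbb E\,\Phi\Big(2\sum_{i\le k}\varepsilon_ie_i\Big).$$
Here the $\varepsilon_i$ are independent fair signs and $e_i$ is the indicator vector of the cell containing $X_i$.

By Jensen's inequality, adding an independent mean-zero vector cannot decrease $\mathbb E\Phi$. So $a_k$ is nondecreasing. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$, so we may replace $n$ by such a variable at the cost of a factor of two. We may then add independent signed points to raise the intensity from $np$ to $n\Lambda$. This yields
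$$a_n\le2\,\mathbb E\,\Phi\big(2(\Pi_1-\Pi_2)\big),$$
where $\Pi_1,\Pi_2$ are the cell counts of independent Poisson processes of constant intensity $n\Lambda/2$.

Let $k$ be the largest power of two not exceeding $\min(1/s,e^{c_0\nu^\gamma})$, for a small constant $c_0$. Partition the grid into cubical blocks of $k^d$ cells. Discarding the faces between blocks gives $\Phi\le\sum_B\Phi_B$, where $\Phi_B$ is the same functional within block $B$.

Fix $B$. The total counts $N_1,N_2$ in $B$ have mean $N=\nu k^d$, and $\log N\le2dc_0\nu^\gamma$ for large $\nu$. With probability $1-O(1/N)$, both counts lie in $[N/2,2N]$ and the conclusion of Theorem A.1 holds for both processes. After scaling to $B$, the couplings move mass by at most
$$u=Cs\big((\log N)^{1/\gamma}/\nu\big)^{1/d}.$$
By choosing $c_0$, we can make $u/s$ smaller than any given constant.

Let $A\subset B$ be a union of cells, and count only faces inside $B$. A point of $B$ within $u$ of both $A$ and $B\setminus A$ lies within $u$ of the boundary of its own cell. That cell also touches a cell of the other type, and there are at most $C|\partial A|$ such cells. These points therefore have volume at most $Cus^{d-1}|\partial A|$. The couplings now give
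$$\Big|\Pi_j(A)-N_j\frac{\operatorname{vol}A}{\operatorname{vol}B}\Big|\le C\nu\,\frac us\,|\partial A|\le\frac\tau4|\partial A| ,\qquad j=1,2.$$

So $\Phi_B\le2|N_1-N_2|$ on this event, and $\Phi_B\le2(N_1+N_2)$ always. By Cauchy–Schwarz, $\mathbb E\Phi_B\le C\sqrt N$. There are $\Lambda n/(2N)$ blocks, so $\mathbb E\Gamma\le CN^{-1/2}$. Finally, either $k=1/s$ and $N=\Lambda n/2$, or $k\ge e^{c_0\nu^\gamma}/2$. ∎

*Proof of Theorem 3.1.* Let $A_\pm=\{z=\pm1\}$ and $\Gamma=\Gamma(s,1/(2d\Lambda))$. We have
$$yz-\mathbf 1_Z=(1+y)\mathbf 1_{A_+}+(1-y)\mathbf 1_{A_-}-1,\qquad s^d(|\partial A_+|+|\partial A_-|)\le2d\Lambda\,\mu(Z).$$
Hence $(P_n-P)(yz-\mathbf 1_Z)\le2\Gamma+\mu(Z)$. The second part of (2) then gives $1-2\delta(T)\le\int\psi z\,d\mu+2\Gamma$. Since $\int|\psi|\,d\mu=1-2R^*$, the first part gives
$$\mathcal E(f_T)\le2(\delta(T)-R^*)+2\Gamma .$$
This holds for all $T$ at once, and Lemma A.2 completes the proof. ∎

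Combining Theorem 3.1 with (3), for $d\ge2$ and every fixed classifier $g$,
$$\mathbb E\max_{T\in\mathcal T_t}\mathcal E(f_T)\le2\mathcal E(g)+2\mu(B_t(g))+C\big(n^{-1/2}+e^{-c(nt^d)^\gamma}\big).\tag{4}$$

*Proof of Theorem 3.2, upper bound.* Let $g$ be constant on the cells of a fixed grid. Then $\mu(B_{t_n}(g))\to0$, and such classifiers make $\mathcal E(g)$ arbitrarily small. Apply (4). For large $m$, the factor $C$ is absorbed by decreasing $c$. ∎

### A.3 Proofs for the Bias

**Lemma A.3.** *For $P\in\mathcal P_{\beta,\alpha}$ and $t\le1$, there is a classifier $g$, constant on the cells of the $s$-grid, with*
$$\mathcal E(g)+s^d|\partial g|+\mu(B_t(g))\le Ct^\kappa .$$

*Proof.* Let $h=s^{1/(1+\beta)}$ and $\Delta=h^\beta$, so that $s=h\Delta$ and $s^\kappa=\Delta^{1+\alpha}$. We first find a Lipschitz function $F$ with values in $[-1,1]$ such that
$$F=\operatorname{sign}\psi\ \text{ where }|\psi|>C\Delta,\qquad\int|\nabla F|\,dx\le C\Delta^\alpha/h.\tag{5}$$
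Write $\operatorname{clip}$ for truncation to $[-1,1]$.

*Case $\beta\le1$.* The function $\tilde\psi(x)=\inf_{x'}\{\psi(x')+\Lambda h^{\beta-1}\|x-x'\|\}$ is $\Lambda h^{\beta-1}$-Lipschitz and is within $\Lambda\Delta$ of $\psi$. Take $F=\operatorname{clip}(\tilde\psi/\Delta)$. Its gradient is at most $\Lambda/h$, and vanishes outside $\{|\psi|\le(\Lambda+1)\Delta\}$. The noise condition gives (5).

*Case $\beta>1$.* Take $F=\operatorname{clip}(\psi/\Delta)$ and restrict to a line parallel to a coordinate axis. Cut the line into intervals on which $F$ has total variation exactly $2(\ell+1)$, and one last interval with at most this variation.

Let $I$ be an interval other than the last. Total variation is the integral over levels of the number of preimages, so $F$ takes some value $v\in(-1,1)$ at least $\ell+1$ times on $I$. By Rolle's theorem, $\psi-v\Delta$ and each of its first $\ell$ derivatives vanish somewhere in $I$. Integrating the Hölder condition gives
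$$|\psi'|\le\Lambda|I|^{\beta-1},\qquad|\psi|\le\Delta+\Lambda|I|^\beta\quad\text{on }I .$$
Since $F$ has variation at least one, the first bound forces $\Delta\le\Lambda|I|^\beta$. Therefore
$$\int_I\max(|\psi|,\Delta)^{-1/\beta}\ge(2\Lambda)^{-1/\beta}.$$
Summing over intervals and integrating over lines,
$$\int|\nabla F|\,dx\le C+C\int\max(|\psi|,\Delta)^{-1/\beta}dx\le C+C\sum_{j\ge0}(2^j\Delta)^{\alpha-1/\beta}\le C\Delta^{\alpha-1/\beta},$$
because $\alpha<1/\beta$. This proves (5).

Now let $\bar F$ be the Lebesgue average of $F$ on each cell, and let $g=\operatorname{sign}(\bar F-U)$ with $U$ uniform on $[-1,1]$. Then $\mathbb E_Ug=\bar F$. The $L^1$ Poincaré inequality, on single cells and on adjacent pairs, gives
$$\mathbb E_U\mathcal E(g)\le\tfrac12\int(|\psi|-\psi F)\,d\mu+\tfrac12\int|F-\bar F|\,d\mu\le C\Delta^{1+\alpha}+Cs\int|\nabla F|\,dx,$$
$$\mathbb E_U\,s^d|\partial g|=\frac{s^d}2\sum_{\{Q,Q'\}\text{ adjacent}}|\bar F_Q-\bar F_{Q'}|\le Cs\int|\nabla F|\,dx .$$
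By (5), the sum is at most $C\Delta^{1+\alpha}$ for some value of $U$. Every point of $B_t(g)$ is within $Cs$ of a face on which $g$ jumps, so $\mu(B_t(g))\le Cs^d|\partial g|$. ∎

*Proof of Theorem 3.3 for $d\ge2$.* The claim is trivial if $nt^d<1$. Otherwise $n^{-1/2}\le t\le t^\kappa$, and it follows from (4) and Lemma A.3. ∎

*Proof of Theorem 3.3 for $d=1$.* We may assume $ns\ge1$. For a dyadic interval $J$ of length at least $s$, put $r=|J|/(ns^2)$. Set $b_J=c_0sr^{1/4}$ if $r\le1$, and $b_J=0$ otherwise. Every interval of cells is a disjoint union of dyadic intervals, with at most two of each length. Choose $c_0$ so that the $b_J$ in any such decomposition sum to at most $s/(2\Lambda)$. Define
$$G=\sum_J\Big(2D(J)-\tfrac12\int_J|\psi|\,d\mu-b_J\Big)_+ .$$

We first bound $\mathbb EG$. Let $\sigma=\sqrt{|J|/n}=s\sqrt r$ and $q=4(1+\alpha)$. Since $n|J|\ge1$, Rosenthal's inequality gives $\mathbb ED(J)^{2q+1}\le C\sigma^{2q+1}$. Hence, for $x,x'\ge0$,
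$$\mathbb E(2D(J)-x-x')_+\le C\sigma\min(1,\sigma/x)^q\min(1,\sigma/x')^q .$$

Let $\bar\psi_J$ be the Lebesgue average of $|\psi|$ on $J$. If $\bar\psi_J\le u$, then $|\psi|\le2u$ on at least half of $J$. Among the dyadic intervals of a given length, the fraction with $\bar\psi_J\le u$ is thus at most $Cu^\alpha$. As $q>\alpha$, the average of $\min(1,u/\bar\psi_J)^q$ over all dyadic intervals of that length is also at most $Cu^\alpha$.

Take $u=\sigma/|J|=1/(ns\sqrt r)$. The $1/|J|$ intervals of this length contribute at most
$$Cu^{1+\alpha}\min(1,r)^{q/4}=C(ns)^{-(1+\alpha)}\min(r,1/r)^{(1+\alpha)/2}$$
to $\mathbb EG$. Summing over lengths gives $\mathbb EG\le C(ns)^{-(1+\alpha)}$.

Now take $g$ from Lemma A.3 and any $T\in\mathcal T_t$. By (2) and (3),
$$P_n\big(y(g-z)+\mathbf 1_Z\big)\le2P_n(B_t(g)).$$
The pair $(g,z)$ is constant on each of at most $1+|\partial g|+2\operatorname{vol}(Z)/s$ intervals. On such an interval $I$, the integrand vanishes if $z=g$. Otherwise it is $\pm2y$ or $1\pm y$, and replacing $P_n$ by $P$ costs at most $2D(I)$. Decomposing each $I$ dyadically, we obtain
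$$\int\psi(g-z)\,d\mu+\mu(Z)\le2P_n(B_t(g))+G+\tfrac12\int_{z\ne g}|\psi|\,d\mu+s+s|\partial g|+\mu(Z).$$

Let $H=\int(|\psi|-\psi z)\,d\mu$. The integral on the left equals $H-2\mathcal E(g)$, and the integral on the right is at most $H+\mathcal E(g)$. Thus
$$\mathcal E(f_T)\le H\le5\mathcal E(g)+4P_n(B_t(g))+2G+2s+2s|\partial g| .$$
The right side does not depend on $T$. Taking expectations finishes the proof. ∎

## B Proofs from Section 4

### B.1 Small Margins Overfit

The next lemma shows that a small margin forces the rule to keep points of the minority label. For $d\ge3$ we find these points through independent trials in disjoint regions, as Wang, Jha and Chaudhuri [18] do for $k$-nearest neighbors with fixed $k$.

For $d=2$ we use Shor's lower bound for up-right matching [16]. Call $U\subset[0,1]^2$ an *up-set* if it is closed, within the square, under increasing either coordinate. By Hall's theorem, Shor's result takes the following form. For $k$ independent uniform points with independent fair labels, and $k$ large,
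$$\mathbb E\max_{U\text{ up-set}}\big[\#\text{negatives in }U-\#\text{positives in }U\big]\ge c\sqrt k\,(\log k)^{3/4}.\tag{6}$$

**Lemma B.1.** *Let $d\ge2$. There are $c_1,c_2>0$ and a function $\epsilon(N)\to0$, depending only on $d$, with the following property for all large $N$. Let $W$ be a cube on which $p\equiv p_0$ and $0<a\le\psi\le N^{-2}$. Suppose*
$$n\ge N^2,\qquad n\mu(W)\ge3^dN,\qquad np_0t_0^d\le c_1(\log N)^{1/\gamma}.$$
*Then with probability at least $1-\epsilon(N)$, every $t\le t_0$ and every $T\in\mathcal T_t$ satisfy $\mathcal E(f_T)\ge c_2\,a\,\mu(W)N^{-3}$.*

*Proof.* Let $b=(N/(np_0))^{1/d}$. Pack $W$ with disjoint boxes of side $3b$ that cover at least a $2^{-d}$ fraction of it. Rescale one box to $[-1,2]^d$ and put $\tau=t_0/b$. By increasing $t_0$, we may assume that $N\tau^d=c_1(\log N)^{1/\gamma}$. In particular, $\tau\to0$ as $N\to\infty$.

Call the box *bad* if both of the following hold.

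1. Some set $A$ of negative sample points in $[0,1]^d$ has fewer than $|A|$ positive sample points within distance $\tau$ of it.
2. The sample points in the box are pairwise at least $N^{-3/d}$ apart.

We claim that the box is bad with probability $1-o(1)$ as $N\to\infty$. The sample in the box is within total variation distance $3^dN/n+3^d/N$ of a Poisson process of intensity $N$ with fair labels. We may therefore work with that process. The expected number of pairs violating the second condition is $O(1/N)$. It remains to check the first.

*Case $d\ge3$.* The unit cube contains at least $cN/\log N$ disjoint cubes of side $3\tau$. Consider the event that such a cube has no positive point, and has a negative point in its central cube of side $\tau$. If $c_1\le3^{-d}$, its probability is
$$e^{-3^dN\tau^d/2}\big(1-e^{-N\tau^d/2}\big)\ge\tfrac12N^{-1/2}.$$
These events are independent, so one occurs with probability $1-o(1)$. Let $A$ consist of that negative point.

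*Case $d=2$.* Changing one example changes the maximum in (6) by at most two. Condition on the number of points and apply the bounded differences inequality. With probability $1-o(1)$, some up-set $U$ then has a surplus of at least $c\sqrt N(\log N)^{3/4}$ negative points, with $c$ absolute. Let $A$ be the negative points in $U$. We bound the number of points outside $U$ that are within $\tau$ of $U$.

Use a $q\times q$ grid with $q=\lfloor1/\tau\rfloor$, and let $U^\circ$ be the set of cells contained in $U$. It is an up-set of cells, so it has at most $4^q$ possible values. Suppose a point of cell $(i,j)$ is outside $U$ but within $\tau$ of it. Then $(i,j)\notin U^\circ$, while $(i+2,j+2)$ is in $U^\circ$ or off the grid. At most two cells on each diagonal have this property.

Together with the strip of width $\tau$ around the square, these cells form a region of area at most $16\tau$ that is determined by $U^\circ$. The probability that any such region contains more than $48N\tau$ points is at most $4^qe^{-16N\tau}$. This tends to zero because $N\tau^2\to\infty$. Finally, $48N\tau=48\sqrt{c_1N}(\log N)^{3/4}$ is less than the surplus when $c_1$ is small. This proves the claim.

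In a bad box, every $T\in\mathcal T_t$ with $t\le t_0$ contains a point of $A$. Otherwise we could remove from $T$ the positive points within $t_0$ of $A$, add $A$, and obtain a larger $t$-separated set. By the second condition, $f_T=-1$ on an open ball of radius $bN^{-3/d}/2$ around the retained point. This ball lies in the box, where $\psi\ge a$.

By Markov's inequality, at least half of the boxes are bad with probability $1-o(1)$. Summing over them proves the lemma. ∎

*Proof of Theorem 3.2, lower bound.* Apply Lemma B.1 with $W=[0,1]^d$, $p_0=1$, $N=\exp((m/c_1)^\gamma)$ and $\psi\equiv N^{-2}$. For large $m$ and then large $n$, the excess risk is at least $c_2N^{-5}$ with probability at least $1/2$. ∎

### B.2 A Family of Regression Functions

Let $\varphi_0$ be a smooth, nondecreasing function of the distance to the center of $[0,1]^d$. We take it equal to $-1$ up to distance $1/16$, equal to $1$ from distance $1/8$ on, and with nonzero radial derivative at its zero. Put $\varphi=\varphi_0$ if $\beta\ge1$, and $\varphi=\operatorname{sign}(\varphi_0)|\varphi_0|^\beta$ if $\beta<1$. Then $\varphi$ is $\beta$-Hölder, $\int\varphi\ge1/2$, and $\operatorname{vol}(|\varphi|\le u)\le Cu^\alpha$.

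Let $h$ be the reciprocal of a large integer, and put
$$\Delta=h^\beta,\qquad w=h\lceil\Delta^\alpha/(2h)\rceil .$$
Since $\alpha\beta\le1$, we have $w\asymp\Delta^\alpha$ and $h\le w\le1/2+h$. Partition the slab $S=\{x_1\le w\}$ into cubical *tiles* of side $h$, and define
$$\psi(x)=\begin{cases}\Delta\,\varphi((x-v)/h),& x\text{ in the tile with lowest corner }v,\\ \Delta+\frac12(x_1-w)^\beta,& x_1>w.\end{cases}\tag{7}$$
Thus $\psi$ is positive except on one small island in each tile.

The Hölder constant of $\psi$ is bounded independently of $h$. For $u<\Delta$, the volume of $\{|\psi|\le u\}$ is at most $Cw(u/\Delta)^\alpha$. For $\Delta\le u\le1$, it is at most $w+(2u)^{1/\beta}$. Both are $O(u^\alpha)$. So the two conditions of Definition 2.2 hold for any density at most $2$, once $\Lambda$ is large enough. The same is true if $\psi$ is replaced by the constant $\Delta$ on any collection of tiles.

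**Lemma B.2.** *For $d\ge1$, $\Lambda\ge\Lambda_0$ and large $n$, every learning rule has expected excess risk at least $c\,n^{-\beta(1+\alpha)/(2\beta+d)}$ on some $P\in\mathcal P_{\beta,\alpha}$.*

*Proof.* This is the usual Assouad argument, as in [1]. Take $\mu$ uniform and $h\asymp n^{-1/(2\beta+d)}$. Let each tile carry either (7) or the constant $\Delta$. Changing one tile changes the law of the sample by Kullback–Leibler divergence $O(nh^d\Delta^2)=O(1)$. It also changes $\psi$ from $-\Delta$ to $\Delta$ on a ball of volume $ch^d$. There are $w/h^d$ tiles, so Assouad's lemma gives the lower bound $c\Delta w\asymp\Delta^{1+\alpha}$. ∎

### B.3 Proof of Theorem 4.1

**The distribution.** Let $\theta=1/(32d)$. Choose a power of two $s_1$ with
$$K(\log n)^{1/\gamma}\le ns_1^d<2^dK(\log n)^{1/\gamma}.$$
By Lemma A.2, we can fix $K=K(d)$ so that $\mathbb E\,\Gamma(s_1,\theta)=O(n^{-1/2})$ for every density at most $2$. Let $s_2$ be a power of two within a factor of two of $s_1\log n$. Put $t_i=3\sqrt d\,s_i$ for $i=1,2$.

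Take $\psi$ from (7), with $h$ chosen so that $c_3s_1/2\le h\Delta\le c_3s_1$. The small constant $c_3=c_3(d)$ is fixed below. Then
$$\Delta w\asymp\Delta^{1+\alpha}\asymp s_1^\kappa\asymp r_n .$$

Let $\rho=\Delta^{1/(d+3\beta)}$. It is polynomially small in $n$, and $t_2=o(\rho)$. Choose a cube $W\subset\{w+\rho\le x_1\le w+3\rho\}$ that has side between $\rho/2$ and $\rho$ and is a union of cells of the $s_2$-grid. Let $p$ equal a small constant $p_0$ on $W$, and the normalizing constant $p_1\in[1,2]$ elsewhere. We take $\Lambda_0\ge1/p_0$.

**Margins $t\le t_1$.** On $W$ we have $\rho^\beta/2\le\psi\le C_4\rho^\beta$ for a constant $C_4$. Put $N=(C_4\rho^\beta)^{-1/2}$. Then $\log N\ge c\log n$ for large $n$, with $c$ depending only on $d$ and $\beta$. We can therefore fix $p_0$, independently of $n$ and $\Lambda$, so that $np_0t_1^d\le c_1(\log N)^{1/\gamma}$.

The other hypotheses of Lemma B.1 hold for large $n$, because $n\rho^{d+3\beta}=n\Delta\to\infty$. With probability $1-o(1)$, all $t\le t_1$ and $T\in\mathcal T_t$ thus satisfy
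$$\mathcal E(f_T)\ge c\rho^{d+5\beta/2}\ge c\Delta\ge c\,r_n .$$

**Margins $t>t_1$.** We show that the islands are erased. To treat two ranges together, set
$$(s,V,q)=\begin{cases}(s_1,W,1),& t_1<t\le t_2,\\ (s_2,\emptyset,p_0),& t>t_2 .\end{cases}$$
In both ranges, $2\sqrt d\,s<t$ and $p\ge q$ outside $V$. Also $qs\ge s_1$ for large $n$.

Let $W'$ be the set of points outside $W$ that are within $t_2$ of $W$. Counting $|\partial W|$ in the $s_1$-grid, define
$$\xi=2\Gamma(s_1,\theta)+2\Gamma(s_2,p_0\theta)+P_n(W')+s_1^d|\partial W| .$$
This variable depends on neither $t$ nor $T$. By Lemma A.2,
$$\mathbb E\xi=O\big(n^{-1/2}+\rho^{d-1}t_2\big)=o(s_1).$$

Fix $T\in\mathcal T_t$ and form $z$ on the $s$-grid. From here on, let $A_+$, $A_-$ and $Z$ denote the parts of $\{z=1\}$, $\{z=-1\}$ and $\{z=0\}$ outside $V$.

The set consisting of $T\cap V$ and all positive examples at distance at least $t$ from $V$ is $t$-separated. So it is no larger than $T$. Outside $V$, the set $T$ contains only positives in $A_+$ and negatives in $A_-$. Comparing sizes gives
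$$P_n(y\mathbf 1_{A_-})+\tfrac12P_n\big((1+y)\mathbf 1_Z\big)\le P_n(W').$$

Replacing $P_n$ by $P$ on the left costs at most $D(A_-)+D(Z)$. Every face counted by $|\partial A_-|$ belongs to a cell of $Z$ or to the boundary of $V$. Hence
$$D(A_-)+D(Z)\le2\Gamma(s,q\theta)+4dq\theta\operatorname{vol}(Z)+s^d|\partial V|\le2\Gamma(s,q\theta)+\tfrac18\mu(Z)+s^d|\partial V| .$$
Since $\psi\ge-\Delta\ge-1/4$, we conclude that
$$\int_{A_-}\psi\,d\mu+\tfrac14\mu(Z)\le\xi.\tag{8}$$

Consider a tile $Q$, and let $a$ be the fraction of its volume in $A_-$. On $Q$ we have $|\psi|\le\Delta$, and the average of $\psi$ is at least $\Delta/2$. The Poincaré inequality for sets in a cube gives
$$\int_{Q\cap A_-}\psi\,dx\ge a\int_Q\psi\,dx-\Delta\int_Q|\mathbf 1_{A_-}-a|\,dx\ge\frac\Delta2\operatorname{vol}(Q\cap A_-)-C_d\,\Delta h\operatorname{Per}(A_-;Q),$$
where $\operatorname{Per}(A_-;Q)$ is the area of the boundary of $A_-$ in the interior of $Q$.

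The slab does not touch $V$, so these areas sum to at most
$$\frac{2d\operatorname{vol}(Z)}{s}\le\frac{2d\,\mu(Z)}{qs}\le\frac{2d\,\mu(Z)}{s_1}.$$
The density equals $p_1\le2$ on $S$, and $\psi>0$ outside $S$. Taking $c_3=1/(32dC_d)$, we obtain
$$\int_{A_-}\psi\,d\mu\ge\frac\Delta2\,\mu(A_-\cap S)-\frac18\,\mu(Z).$$
Together with (8), this gives $\mu(S\setminus A_+)\le8\xi/\Delta$.

Now $s_1/\Delta\asymp h\le w$ and $\xi/s_1\to0$ in probability. So $\mu(S\setminus A_+)/w\to0$ in probability, uniformly over $t>t_1$ and $T\in\mathcal T_t$. The set $\{\psi=-\Delta\}\subset S$ has mass at least $cw$, and $f_T=1$ on $A_+$. With probability $1-o(1)$, all these $t$ and $T$ therefore satisfy
$$\mathcal E(f_T)\ge c\,\Delta w\ge c\,r_n .$$
Intersecting this event with the one for $t\le t_1$ proves the theorem. ∎
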